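# How many labeled samples can replace an unlabeled dataset? A simulation perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

For symmetric two-component Gaussian mixtures with signal-to-noise ratio $s\le1$, the known minimax rates of semi-supervised learning (SSL) value $n_u$ unlabeled samples at $s^2n_u$ labeled ones. These rates concern two particular losses. We ask how many labeled samples can replace the unlabeled data in *every* task, that is, how many are needed to simulate it in total variation. In dimension $d$ the answer is of order $s^2n_u+\min\{n_u,\sqrt{dn_u}\}$, unless the unlabeled data is indistinguishable from noise. For $n_u\gg d$ there is a sharp threshold at $I(s)n_u+2\sqrt{dn_u}$, where $I(s)$ is a Fisher information. For $n_u\le d$ the threshold is $n_u$: even at vanishing signal-to-noise ratio, $0.99n_u$ labeled samples cannot replace $n_u$ unlabeled ones. As a consequence, switching between supervised and unsupervised learning is optimal for all tasks above the spectral threshold, up to constant factors in sample size, and can fail below it.

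## 1 Introduction

Ţifrea, Yüce, Sanyal and Yang [1] studied whether SSL can improve on supervised learning (SL) and unsupervised learning (UL) at once. For symmetric 2-Gaussian mixture models (2-GMMs) they found that it cannot. Their minimax rates depend on the labeled and unlabeled sample sizes through $n_l+s^2n_u$. Hence it is rate-optimal to learn the decision boundary from whichever dataset contributes more to this sum.

It is tempting to read this as a statement about the data: an unlabeled dataset is just a labeled one that is $s^2$ times as large. If so, the conclusion of [1] would extend to sparse means, confidence sets, dimension reduction and any other use of the data. Rates for two losses cannot decide this, which leads to our question:

> *How many labeled samples are needed to do everything that $n_u$ unlabeled samples can do?*

In Section 2 we formalize the question through Le Cam's deficiency. In Section 3 we answer it up to constant factors, and with the exact constant when $n_u\le d$ or $n_u\gg d$. The value $s^2n_u$ has the right order above the spectral threshold $n_u\asymp d/s^4$, and can be too small by an arbitrarily large factor below it. The extra value of unlabeled data comes from the *smallest* eigenvalues of its covariance matrix, which identify many directions that carry unusually little signal.

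In Section 4 we return to the switching principle of [1]. We extend it to every task above the threshold and show that it can fail below.

## 2 Problem setting and background

### 2.1 Labeled and unlabeled 2-GMM data

**Data distribution.** Let $d\ge2$ and $\theta=su$, where $s\in(0,1]$ is known and $u\in\mathbb R^d$ is an unknown unit vector. Under $P^\theta_{XY}$, the label $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(Y\theta,I_d)$. The marginal of $X$ is $P_X^\theta$. A labeled sample of size $n$ is equivalent to its sufficient statistic $\hat\theta=n^{-1}\sum_iY_iX_i\sim\mathcal N(\theta,I_d/n)$.

**Two parameters.** With $Z\sim\mathcal N(0,1)$, put
$$\lambda=\frac{n_us^4}{d},\qquad I(s)=\mathbb E\tanh^2(s^2+sZ)=\mathbb E\tanh(s^2+sZ).$$
The spectral threshold for principal component analysis (PCA) is $\lambda=1$. The quantity $I(s)$ is the Fisher information of an unlabeled point in directions orthogonal to $u$. Both expressions for it equal $\mathbb E[\mathbb E[Y|X]^2]$. Comparison with the best linear predictor of $Y$, and the Lipschitz property of $\tanh$, give
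$$s^2/(1+s^2)\le I(s)\le s^2.\tag{1}$$

### 2.2 Replacing one dataset by another

**Definition 1 (Replacement cost).** Let
$$\delta(n)=\inf_K\sup_{\|\theta\|=s}\mathrm{TV}\Big(K\,(P^\theta_{XY})^{n},\ (P_X^\theta)^{n_u}\Big),\qquad N_\varepsilon=\min\{n:\delta(n)\le\varepsilon\},$$
where $K$ ranges over randomized maps that do not depend on $u$.

The quantity $\delta(n)$ is Le Cam's deficiency [2]. By his randomization criterion, $\delta(n)\le\varepsilon$ means the following: for every loss with values in $[0,1]$, every risk function attainable from the unlabeled data can be matched, up to an additive $\varepsilon$, from $n$ labeled points.

Discarding labels shows that $N_\varepsilon\le n_u$. Moreover,
$$\chi^2\big(P_X^\theta\,\|\,\mathcal N(0,I_d)\big)=\cosh(s^2)-1\le s^4.\tag{2}$$
So when $n_us^4$ is small, pure noise is an adequate simulation and $N_\varepsilon=0$. We therefore study large $n_us^4$.

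### 2.3 Prior comparisons of labeled and unlabeled data

Classical comparisons keep the dimension fixed and use Fisher information [3, 4]. In the present model, [1] obtains the excess risk rate $\min\{s,d/(sn_l+s^3n_u)\}$ up to logarithmic factors, under conditions that include $\lambda\gtrsim1$. Lelarge and Miolane [5] compute the limiting Bayes classification risk when the sample sizes are proportional to $d$. Azar and Nadler [6] treat sparse means and exhibit a computational benefit of SSL. Each of these high-dimensional results fixes the task. We know of no earlier characterization of $N_\varepsilon$ in growing dimension.

## 3 The replacement cost of unlabeled data

### 3.1 Rate and sharp thresholds

**Theorem 1 (Rate).** For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, whenever $d\ge C$ and $n_us^4\ge C$,
$$c\le\frac{N_\varepsilon}{s^2n_u+\min\{n_u,\sqrt{dn_u}\}}\le C.$$
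The upper bound is attained by a simulator that uses $O(dn_u)$ arithmetic operations and random draws.

The sharp result involves the lower Marchenko–Pastur edge. Define
$$\ell=(\sqrt{n_u}-\sqrt d)_+^2,\qquad n^*=n_u-\frac{\ell}{1+s^2}.$$
Thus $n^*=n_u$ for $n_u\le d$, and $n^*=(s^2n_u+2\sqrt{dn_u}-d)/(1+s^2)$ otherwise.

**Theorem 2 (Sharp thresholds).** Fix $\varepsilon\in(0,1)$, and let $s,d,n_u$ vary so that $d\to\infty$ and $n_us^4\to\infty$. Then $N_\varepsilon\ge(1-o(1))n^*$. Furthermore:

- **(a)** If $n_u\le d$, then $N_\varepsilon\sim n_u$.
- **(b)** If $n_u/d\to\infty$, then $N_\varepsilon\sim I(s)\,n_u+2\sqrt{dn_u}$.
- **(c)** If $n_us^8\to0$, then $N_\varepsilon\sim n^*$, whatever the ratio $n_u/d$.

None of these thresholds depends on $\varepsilon$. In each case the deficiency drops from $1-o(1)$ to $o(1)$ as $n$ crosses the threshold.

**Proof sketch.** The lower bound (Appendix B) uses a dimension reduction task. Suppose that $n_u\le d/2$, and that we seek an $n_u$-dimensional subspace retaining as large a fraction of $\|\theta\|^2$ as possible. Up to fluctuations of order $\sqrt{n_u}/d$, no algorithm with $n\le n_u$ labeled points retains more than
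$$\frac{n_u+s^2n}{d+s^2n}.$$
The span of the unlabeled points attains this value with $n=n_u$. For larger $n_u$, we instead discard the bottom eigenvectors of the sample covariance.

The rate is attained by Algorithm 1 (Appendix C). It samples from a fitted mixture with mean $\mu$. It then moves each point by approximately $\beta_i(\theta-\mu)$, where $\beta_i$ is the point's soft pseudolabel. Although $\theta$ is unknown, this move can be carried out at a cost of $\sum_i\beta_i^2$ labeled samples. It cancels the first-order error, and the remaining error lies in a random direction where it is hard to detect.

> **Algorithm 1: Pseudolabel simulator**
>
> **Input:** independent $\mu\sim\mathcal N(\theta,I_d/n_1)$ and $\hat\theta_2\sim\mathcal N(\theta,I_d/n_2)$.
>
> 1. Set $e=\mu/\|\mu\|$. Let $\hat c$ be $(s^2+\|\mu\|^2-d/n_1)/(2\|\mu\|)$, clipped to $[-s,s]$.
> 2. For $i\le n_u$, draw $a_i\sim\frac12\mathcal N(\|\mu\|,1)+\frac12\mathcal N(-\|\mu\|,1)$ and set $\beta_i=\tanh(\|\mu\|a_i)$. Abort if $\|\beta\|^2>n_2$.
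> 3. Set $W=\beta\hat\theta_2^\top+(I-\beta\beta^\top/n_2)^{1/2}G$, where $G$ is a standard Gaussian $n_u\times d$ matrix.
> 4. **Return** $X_i=\big(a_i+\beta_i(\hat c-\|\mu\|)\big)e+(I-ee^\top)W_i$, where $W_i$ is the $i$th row of $W$.

The constant $2$ in part (b) needs a second construction (Appendix D). We simulate samples from $\mathcal N(0,I_d+\theta\theta^\top)$ using $(1+o(1))n^*$ labeled points, by writing their posterior as a mixture of posteriors of labeled data. We then convert them into mixture samples at negligible extra cost.

### 3.2 The value of an unlabeled point in different regimes

**1. Fewer samples than dimensions.** An unlabeled point costs a full labeled point to replace. This holds even as $s\to0$, when its label is almost independent of it.

**2. Below the spectral threshold.** For $d\ll n_u\ll d/s^4$, the cost is $2\sqrt{dn_u}$ and does not depend on $s$. It exceeds $s^2n_u$ by the factor $2/\sqrt\lambda$.

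**3. Above the spectral threshold.** For $n_u\gg d/s^4$, the Fisher information gives the exact cost for all tasks at once. No further restriction on the dimension is needed.

| Regime | Asymptotic value of $N_\varepsilon/n_u$ |
|---|---|
| $n_u\le d$ | $1$ |
| $d\ll n_u\ll d/s^4$ | $2\sqrt{d/n_u}$ |
| $n_u=\lambda d/s^4$, $\lambda$ fixed, $s\to0$ | $s^2(1+2/\sqrt\lambda)$ |
| $n_u\gg d/s^4$ | $I(s)$ |

*Table 1. Labeled samples needed per unlabeled sample, when $d\to\infty$ and $n_us^4\to\infty$.*

## 4 When is switching optimal for every task?

Unlabeled data cannot distinguish $\theta$ from $-\theta$. As in [1], we therefore let a UL algorithm return two outputs, between which labels may later choose. Outputs may lie in an arbitrary space.

**Theorem 3 (Switching).** For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $n_u\ge d/s^4$, and let $\mathcal A$ be any algorithm using $n_l$ labeled and $n_u$ unlabeled points.

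- **(a)** If $n_l\ge s^2n_u$, some SL algorithm with $Cn_l$ samples reproduces the output law of $\mathcal A$ within $\varepsilon$ in total variation, for every $\theta$.
- **(b)** If $n_l\le s^2n_u$, some UL algorithm with $Cn_u$ samples returns a vector $e$ and two outputs indexed by $\pm$, such that the output indexed by $\operatorname{sign}\langle e,\theta\rangle$ has the same guarantee.

In contrast, suppose that $d\to\infty$, $n_us^4\to\infty$ and $s^2n_u\ll n_l\ll\min\{n_u,\sqrt{dn_u}\}$.

- **(c)** There is a task that SSL solves with probability $1-o(1)$, but on which SL with $Cn_l$ samples and UL with $Cn_u$ samples both have worst-case success probability $o(1)$, for every fixed $C$.

The proof is in Appendix E. Parts (a) and (b) cover every bounded loss and every subset of the sphere, including sparse parameter sets. In part (c), the unlabeled data is indispensable although it is negligible in the sum $n_l+s^2n_u$.

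## 5 Related work

**Simulating one experiment from another.** The closest question is sample amplification [7], which concerns the deficiency between $n$ and $n+m$ samples of the same kind. Our source and target are of different kinds, and the target can be far larger than the source. Bresler and Harbuzova [8] construct total variation reductions from spiked covariance to spiked Wigner models in order to transfer computational hardness.

**Borrowed ideas.** It is known that non-leading eigenvectors carry information about a subcritical spike [9, 10]. Our lower bound expresses such information in labeled samples. Lemma 3 is the hidden-direction calculation of Diakonikolas, Kane and Stewart [11]. Proposition 2 uses the Hubbard–Stratonovich transform, together with the shift by an extreme eigenvalue used by Bauerschmidt and Bodineau [12]. It also uses the classical exit law of Brownian motion with drift [13].

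## 6 Discussion and future work

The exchange rate $s^2$ suggested by [1] holds for every task above the spectral threshold. Far below the threshold, it is a property of the loss and not of the data.

One constant remains open. When $n_u/d$ has a finite limit greater than $1$ and $n_us^8\not\to0$, we prove only $(1-o(1))n^*\le N_\varepsilon\le n_u$. Also, for $\lambda\to0$ the advantage of unlabeled data in our task exceeds the random fluctuations but is a vanishing fraction of the signal. It would be interesting to know when this advantage matters downstream.

## Appendix A. Notation and standard facts

Write $m=n_u$, $k=\min\{m,d\}$, $\gamma(n)=ns^2/d$ and $c_s=s^2/(1+s^2)$. For a unit vector $e$, let $P_e=I-ee^\top$. The standard Gaussian density in any dimension is $\varphi$, and $\Phi$ is the standard normal distribution function.

The unlabeled data form an $m\times d$ matrix $\mathbf X$. We put $S=\mathbf X^\top\mathbf X$ and $z=\mathbf Xu$. The *spiked model* has i.i.d. rows $\mathcal N(0,I+\theta\theta^\top)$. In both the mixture and the spiked model, in a basis starting with $u$, we have $\mathbf X=[z,\ G]$ with $G$ standard Gaussian and independent of $z$. In both models $\|z\|^2=m(1+s^2)+O_P(\sqrt m)$.

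We use three published facts.

- **(F1)** For $M\ge d/2$ samples from either model, the empirical second-moment matrix satisfies $\mathbb E\|\hat\Sigma-I-\theta\theta^\top\|\le C\sqrt{d/M}$. By the Davis–Kahan theorem, its leading eigenvector $e$ satisfies $\mathbb E\|P_eu\|\le C\sqrt{d/(Ms^4)}$ [14, Chapter 4].
- **(F2)** For $m\ge d$, the smallest singular value of a standard Gaussian $m\times d$ matrix $\mathbf Z$ is at least $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ [15].
- **(F3)** Let $d\to\infty$. If $m/d\to\alpha\in(0,\infty)$, the spectral distribution of $\mathbf Z^\top\mathbf Z/d$ tends to the Marchenko–Pastur law, whose support has minimum $(\sqrt\alpha-1)_+^2$ [16]. If $m/d\to\infty$, that of $(\mathbf Z^\top\mathbf Z-mI)/\sqrt{md}$ tends to the semicircle law on $[-2,2]$ [17]. Hence, for $m>d/2$ and fixed $\xi>0$, with probability tending to one at least $c(\xi)d$ eigenvalues of $\mathbf Z^\top\mathbf Z$ lie below $\ell+\xi\sqrt{md}$, where $c(\xi)>0$.

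Asymptotic statements assume $d\to\infty$ and $ms^4\to\infty$. By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

## Appendix B. Proof of the lower bounds

Let $u$ be uniform on the sphere. Put $n^\circ=n^*$ if $\lambda$ is bounded, and $n^\circ=I(s)m$ if $\lambda\to\infty$. Call an orthogonal projector $A$ *admissible* if its kernel has dimension at most $k$. Its range consists of the discarded directions.

**Lemma 1 (Labeled data).** If an admissible $A$ is computed, possibly at random, from $1\le n\le m$ labeled points, then
$$(1+\gamma(n))\|Au\|^2\ge\operatorname{tr}A/d-O_P(\sqrt k/d).$$

*Proof.* Let $w=\hat\theta/\|\hat\theta\|$, and write $u=\rho w+\sigma v$ with $v\perp w$ a unit vector. Given $(\hat\theta,\rho,A)$, the vector $v$ is uniform on the unit sphere of $w^\perp$.

Let $A'$ project onto $\operatorname{range}(A)\cap w^\perp$. Then $\|Au\|\ge\|A'u\|=\sigma\|A'v\|$. The Beta variable $\|A'v\|^2$ has mean at least $(\operatorname{tr}A-1)/(d-1)$ and variance at most $2k/(d-1)^2$.

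Finally, with $\gamma=\gamma(n)$,
$$\sigma^{-2}\overset{d}=1+\frac{(s\sqrt n+Z)^2}{\chi^2_{d-1}}=1+\gamma+O_P\Big(\frac{\gamma+\sqrt\gamma}{\sqrt d}+\frac1d\Big)=(1+\gamma)\big(1+O_P(\sqrt k/d)\big).$$
When $m<d$, the last step uses $\gamma\le k/d$. ∎

**Lemma 2 (Unlabeled data).** Fix $\xi\in(0,1)$. There are $c_0>0$ and an admissible $A=A(\mathbf X)$ such that $\mathbb P(\operatorname{tr}A\ge c_0d)\to1$ and
$$\big(1+(1-\xi)\gamma(n^\circ)\big)\|Au\|^2\le\operatorname{tr}A/d+O_P(\sqrt k/d).$$

*Proof.* **Case 1: $m\le d/2$.** Here $n^\circ=m$. Let $A$ project onto $\ker\mathbf X$, so that $\operatorname{tr}A=d-m$. Since $z^\top(GG^\top)^{-1}z\overset d=\|z\|^2/\chi^2_{d-m}$, the Sherman–Morrison formula gives
$$1-\|Au\|^2=z^\top(zz^\top+GG^\top)^{-1}z\overset d=\frac{\|z\|^2}{\|z\|^2+\chi^2_{d-m}}=\frac{m(1+s^2)}{d+ms^2}+O_P\Big(\frac{\sqrt m}d\Big).$$
This is the claim, even with $\xi=0$.

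**Case 2: $m>d/2$ and $\lambda$ bounded.** Let $A$ project onto the eigenvectors of $S$ with eigenvalue at most $\ell+\xi n^*$. We have $n^*\ge\sqrt{md}/2$, and $S$ differs from a matrix $\mathbf Z^\top\mathbf Z$ by rank at most two. The bound on $\operatorname{tr}A$ thus follows from (F3).

It suffices to prove the other bound in the spiked model. Indeed, the law of $(u,S)$ given $\|z\|^2$ is the same in both models. In the mixture, $\|z\|^2\overset d=\chi^2_{m-1}+(s\sqrt m+Z)^2$ has density at most $C/\sqrt m$. In the spiked model, its density is at least $c_K/\sqrt m$ within distance $K\sqrt m$ of the common mean, for each fixed $K$ and large $m$. So the mixture law of $(u,S)$ is contiguous to the spiked law, and $O_P$ bounds transfer.

In the spiked model, the posterior of $u$ is proportional to $e^{H(u)}$, where $H(u)=u^\top Bu/2$ and $B=c_s(S-mI)$. Let $q=u^\top Au$, and consider the tangent vector field $V=Au-qu$. With derivatives taken on the sphere,
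$$D:=\operatorname{div}V+\langle V,\nabla H\rangle=\operatorname{tr}A-dq+u^\top ABu-q\,u^\top Bu.$$
Integration by parts gives
$$\mathbb E[D^2\mid S]=-\mathbb E[\langle V,\nabla D\rangle\mid S]\le2d+6\|B\|.$$
By (F1), $\mathbb E\|B\|\le Cs^2(ms^2+\sqrt{md})=O(d)$. Hence $D=O_P(\sqrt d)$.

The terms containing $mI$ cancel in $D$. Also $c_su^\top Su=ms^2+O_P(\sqrt d)$, and $u^\top ASu\le(\ell+\xi n^*)q$. Using $c_s\ell=s^2(m-n^*)$, we obtain
$$\operatorname{tr}A\ge\big(d+ms^2-c_s(\ell+\xi n^*)\big)q-O_P(\sqrt d)\ge\big(d+(1-\xi)s^2n^*\big)q-O_P(\sqrt d).$$

**Case 3: $\lambda\to\infty$.** Apply PCA to $\lceil\xi m/2\rceil$ points. This gives $e$ with $\|P_eu\|^2=O_P(1/\lambda)$. Since $P_X^\theta=P_X^{-\theta}$, we may assume that $r=\langle e,u\rangle\ge0$. On the remaining $m'$ points, put
$$f_i=\tanh(s\langle e,X_i\rangle),\qquad T=se+\frac1{m'I(s)}\sum_if_iP_eX_i.$$
Given $e$, both $f_iY_i$ and $f_i^2$ have mean $I(s)+O(s^2(1-r))$ and variance $O(s^2)$. Thus $\sum_if_iY_i$ and $\sum_if_i^2$ both equal $(1+o_P(1))m'I(s)$.

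Given $e$ and all the pairs $(f_i,Y_i)$, the sum in $T$ is $\mathcal N\big((\sum f_iY_i)P_e\theta,\ (\sum f_i^2)P_e\big)$. The squared conditional bias of $T$ is therefore $o_P(s^2/\lambda)=o_P(d/(ms^2))$. It follows that
$$\|T-\theta\|^2=(1+o_P(1))\frac d{m'I(s)}.$$
Let $A$ project onto $T^\perp$. Then
$$\|Au\|^2\le\frac{\|T-\theta\|^2}{s^2}=\frac{1+o_P(1)}{(1-\xi/2)\gamma(n^\circ)}.$$
Since $\gamma(n^\circ)\to\infty$, the claim follows. ∎

**Conclusion.** Fix $\xi<1/3$, and consider the task of producing an admissible $A$ with
$$\operatorname{tr}A\ge c_0d,\qquad\big(1+(1-2\xi)\gamma(n^\circ)\big)\|Au\|^2\le\operatorname{tr}A/d.\tag{3}$$
Since $n^\circ\gtrsim\sqrt{mk}$ and $s^2\sqrt m\to\infty$, we have $\min\{1,\gamma(n^\circ)\}\gg\sqrt k/d$. By Lemma 2, the unlabeled data solves (3) with probability $1-o(1)$. By Lemma 1, any algorithm with $n=\lfloor(1-3\xi)n^\circ\rfloor$ labeled points solves it with probability $o(1)$. This includes a simulator followed by the map of Lemma 2. Hence $\delta(n)\to1$, and so $N_\varepsilon\ge(1-o(1))n^\circ$.

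If $\lambda\to\infty$, then $\sqrt{md}=o(n^\circ)$, and $n^*\le(1+o(1))n^\circ$ by (1). If $\lambda$ is bounded and $m/d\to\infty$, then $s\to0$ and $n^*\sim I(s)m+2\sqrt{md}$. This proves all the lower bounds of Theorem 2, and part (a) follows because $N_\varepsilon\le m$.

Finally, $n^*\ge\frac12(s^2m+\sqrt{mk})$. If the lower bound of Theorem 1 failed with $c=1/4$ for every $C$, the counterexamples would form a sequence contradicting what we have just proved. ∎

## Appendix C. Analysis of Algorithm 1

Let $p$ be the density of $(sY+Z,Z')$, where $Z,Z'$ are independent standard Gaussians.

**Lemma 3 (Hidden direction).** Let $q$ be a density on $\mathbb R^2$ with the same first marginal as $p$. Suppose that under $q$ the second coordinate has conditional mean zero given the first. For a unit vector $v\perp u$, let $Q_v$ have density $q$ in the coordinates along $(u,v)$, and be independently standard Gaussian in the other directions. For uniform $v$,
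$$\mathrm{TV}\big(\mathbb E_vQ_v^m,(P_X^\theta)^m\big)\le C\sqrt{m\chi^2(q\|p)/d}.$$

*Proof.* Put $\chi=\chi^2(q\|p)$. By the hypotheses, the expansion of $q/p$ in orthonormal Hermite polynomials of the second coordinate is $1+\sum_{j\ge2}R_j(x_1)H_j(x_2)$, where $\sum_j\mathbb ER_j^2=\chi$. Therefore
$$0\le\int\frac{dQ_v\,dQ_{v'}}{dP_X^\theta}=1+\sum_{j\ge2}\langle v,v'\rangle^j\,\mathbb ER_j^2\le e^{\chi\langle v,v'\rangle^2}.$$
For independent $v,v'$, the even moments of $\langle v,v'\rangle$ are at most those of $\mathcal N(0,1/(d-1))$. If $m\chi\le(d-1)/4$, the $\chi^2$-divergence of the mixture is thus at most $(1-2m\chi/(d-1))^{-1/2}-1$, which gives the claim. Otherwise the claim is trivial. ∎

**Proposition 1.** For $m\ge d$, the total variation error of Algorithm 1 is at most
$$C\sqrt{md}/n_1+\mathbb P(\|\beta\|^2>n_2).$$

*Proof.* **Step 1: the law of the output.** Let $Q_{\mu,\vartheta}$ be the image of $P_X^\mu$ under
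$$T(x)=x+\tanh\langle\mu,x\rangle\,(\vartheta-\mu).$$
When the algorithm does not abort, $W-\beta\theta^\top$ is standard Gaussian given $(\mu,a)$. So, up to the probability of aborting, the output rows are i.i.d. $Q_{\mu,\vartheta}$ given $\mu$, with $\vartheta=P_e\theta+\hat ce$.

Let $h=\mu-\theta$. Since $2\langle\theta,\mu\rangle=s^2+\|\mu\|^2-\|h\|^2$,
$$\|\mu\|\,\|\vartheta-\theta\|\le\tfrac12\big|\|h\|^2-d/n_1\big|.\tag{4}$$

**Step 2: smoothness.** All vectors involved lie in the plane spanned by $\theta$ and $h$, and the other coordinates are standard Gaussian. We may therefore work with densities $q_{\mu,\vartheta}$ and $p_\mu$ on $\mathbb R^2$. Consider the parameter set
$$\|\mu\|,\|\vartheta\|\le2,\qquad\langle\mu,\vartheta-\mu\rangle\ge-1/2.$$
It is convex in each argument, and contains $(0,\vartheta)$ and $(\vartheta,\vartheta)$.

On this set, $T$ moves points by at most $4$ and has Jacobian determinant in $[1/2,9]$. It is inverted by inverting the scalar map $t\mapsto t+\langle\mu,\vartheta-\mu\rangle\tanh t$, whose derivative is at least $1/2$. By the change of variables formula, $q_{\mu,\vartheta}(x)\ge c\varphi(x)e^{-C\|x\|}$. By the same formula, its parameter derivatives of order at most two are bounded by $E(x):=C\varphi(x)e^{C\|x\|}$.

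We need two identities. First, $q_{0,\vartheta}=\varphi$, so $\partial_\vartheta q=0$ at $\mu=0$. Second, at $\vartheta=\mu$,
$$\partial_\vartheta q=-\nabla_x\big(p_\mu(x)\tanh\langle\mu,x\rangle\big)=-\tfrac12\nabla_x\big(\varphi(x-\mu)-\varphi(x+\mu)\big)=\partial_\mu p_\mu.$$
Since $q_{\mu,\mu}=p_\mu$, it follows that $\partial_\mu q=0$ on the diagonal. Consequently,
$$\|\partial_\vartheta q\|\le\|\mu\|E,\qquad\|\partial_\mu q\|\le\|\mu-\vartheta\|E,\qquad|q_{\mu,\vartheta}-p_\vartheta|\le\|\mu-\vartheta\|^2E.\tag{5}$$

**Step 3: removing the radial errors.** Write $P_uh=\tau v$ with $\|v\|=1$, and put $\mu_0=\theta+\tau v$. The event $\|h\|\le1/8$ fails with probability at most $64d/n_1\le64\sqrt{md}/n_1$. On this event, the pairs $(\mu,\vartheta)$, $(\mu,\theta)$ and $(\mu_0,\theta)$ lie in the parameter set. Here we assume $d/n_1\le1/64$, since otherwise the proposition is trivial.

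By (4) and (5),
$$\chi^2(q_{\mu,\vartheta}\|q_{\mu_0,\theta})^{1/2}\le C\big(\big|\|h\|^2-d/n_1\big|+\|h\|\,|\langle h,u\rangle|\big).$$
The right side has expectation at most $C\sqrt d/n_1$. Replacing $Q_{\mu,\vartheta}^m$ by $Q_{\mu_0,\theta}^m$ therefore costs $C\sqrt{md}/n_1$ in total variation.

**Step 4: the hidden direction.** Let $\tilde X=Y\mu_0+Z$ with $Z\sim\mathcal N(0,I_d)$. A draw from $Q_{\mu_0,\theta}$ is $\tilde X-\tau\,\mathbb E[Y|\tilde X]\,v$. Its coordinates along $u$ and $v$ are
$$sY+\langle Z,u\rangle\qquad\text{and}\qquad\langle Z,v\rangle+\tau\big(Y-\mathbb E[Y|\tilde X]\big).$$
The first is a function of $\tilde X$ and is independent of $\langle Z,v\rangle$. Hence the second has conditional mean zero given the first.

For $\tau\le1/8$, (5) gives $\chi^2(q_{\mu_0,\theta}\|p_\theta)\le C\tau^4$. Since $v$ is uniform given $\tau$, Lemma 3 bounds the remaining error by $C\sqrt{m/d}\,\mathbb E\tau^2+\mathbb P(\tau>1/8)\le C\sqrt{md}/n_1$. ∎

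**Upper bound in Theorem 1.** For $m<d$, discard the labels. For $m\ge d$, take $n_1=\lceil2C\sqrt{md}/\varepsilon\rceil$. We have $\mathbb E[\beta_i^2\mid\mu]=I(\|\mu\|)\le\|\mu\|^2$. By Markov's inequality, $n_2=\lceil2m(s^2+d/n_1)/\varepsilon\rceil$ suffices. The square root in Algorithm 1 is a rank-one update of the identity, which gives the running time. ∎

**Theorem 2(b) when $\lambda\to\infty$.** Fix $\eta>0$. Take $n_1=\lceil\eta I(s)m\rceil$ and $n_2=\lceil(1+\eta)I(s)m\rceil$. Then $\sqrt{md}/n_1\to0$, and $\|\mu\|/s\to1$ in probability. By (1), which holds for all $s>0$, the function $I(t)/t^2$ extends to a positive continuous function on $[0,2]$. Chebyshev's inequality now gives $\|\beta\|^2=(1+o_P(1))I(s)m$. So the error tends to zero. ∎

## Appendix D. Proof of the remaining sharp upper bounds

### D.1 Simulating the spiked model

**Proposition 2.** Let $m\ge d$ and fix $\eta>0$. Then $n=\lceil(1+\eta)n^*\rceil$ labeled points simulate $m$ samples of the spiked model with error $o(1)$.

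*Proof.* Take $u$ uniform. It suffices to bound the error on average over $u$, because conjugating a simulator by a Haar rotation turns an average bound into a uniform one.

Call a random vector $h$ a *field* if the law of $(u,h)$ is rotation invariant and the posterior of $u$ given $h$ is proportional to $e^{\langle h,u\rangle}$. Then $\|h\|$ is independent of $u$. Given $u$ and $\|h\|=\kappa$, the direction of $h$ has the law $F_{\kappa,u}$ with density proportional to $e^{\kappa\langle u,\cdot\rangle}$. The labeled data provides the field $h_0=ns\hat\theta$, and
$$\|h_0\|^2=(1+o_P(1))(s^4n^2+s^2dn).\tag{6}$$

**Step 1: stronger fields simulate weaker ones.** Run a Brownian motion $(W_t)$ with drift $u$ from the origin, up to the time $T_\kappa$ at which it reaches radius $\kappa$. Its likelihood ratio against driftless motion is $\exp(\langle u,W_{T_\kappa}\rangle-T_\kappa/2)$. Without drift, the exit point is uniform and independent of $T_\kappa$. Hence with drift, $W_{T_\kappa}/\kappa\sim F_{\kappa,u}$, and the exit point is sufficient for $u$ given the stopped path.

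For $\kappa\le\kappa_0$, the conditional law of $W_{T_\kappa}$ given $W_{T_{\kappa_0}}$ therefore does not depend on $u$. It maps $F_{\kappa_0,u}$ exactly to $F_{\kappa,u}$.

**Step 2: a field that simulates the spiked data.** Let $\ell_0$ be the smallest eigenvalue of $S$, and put $B=c_s(S-\ell_0I)\succeq0$. The posterior given $\mathbf X$ is proportional to $e^{u^\top Bu/2}$. Draw $h\sim\mathcal N(Bu,B)$. Its density relative to $\mathcal N(0,B)$ is $e^{\langle h,u\rangle-u^\top Bu/2}$. So the posterior given $(\mathbf X,h)$ is proportional to $e^{\langle h,u\rangle}$. Thus $h$ is a field, and $\mathbf X$ is independent of $u$ given $h$.

The simulator draws $\kappa$ independently from the law of $\|h\|$. If $\kappa\le\|h_0\|$, it produces $h$ by Step 1, and then draws $\mathbf X$ from its conditional law given $h$. Its error is at most $\mathbb P(\kappa>\|h_0\|)$.

**Step 3: the size of the field.** The covariance of the spiked model dominates $I$, so (F2) gives $\ell_0\ge\ell-O_P(\sqrt m)$. Also $m(1+s^2)-\ell=(1+s^2)n^*$, $\sqrt m=o(n^*)$ and $ms^2\le2n^*$. Therefore
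$$\begin{aligned}\|Bu\|^2&=c_s^2\big((\|z\|^2-\ell_0)^2+\|G^\top z\|^2\big)\le(1+o_P(1))\big(s^4n^{*2}+c_ss^2md\big),\\ \operatorname{tr}B&=c_s(\operatorname{tr}S-d\ell_0)\le c_sd(m-\ell)+o_P(s^2dn^*).\end{aligned}$$
Adding these bounds gives
$$\mathbb E[\|h\|^2\mid u,\mathbf X]\le(1+o_P(1))(s^4n^{*2}+s^2dn^*).\tag{7}$$
The conditional variance of $\|h\|^2$ is $2\operatorname{tr}B^2+4u^\top B^3u$, which is at most $4\|B\|$ times the conditional mean. By (F1), $\|B\|=O_P(s^2n^*)=o_P(s^2dn^*)$. Hence $\|h\|^2$ itself satisfies the bound in (7). Comparison with (6) completes the proof. ∎

**Proof of Theorem 2(c).** By part (a) we may assume $m\ge d$. Note that $s\to0$. The two models differ only along $u$, where their laws are those of $sY+Z$ and $sZ'+Z$. Relative to $\varphi$, these have orthonormal Hermite coefficients $s^j\mathbb EY^j/\sqrt{j!}$ and $s^j\mathbb EZ'^j/\sqrt{j!}$. The coefficients agree for $j\le3$ and differ by at most $s^j$ otherwise. The mixture density is at least $e^{-1/2}\varphi$, so the $\chi^2$-divergence per sample is $O(s^8)$. The two datasets are thus $o(1)$ apart in total variation, and Proposition 2 applies. ∎

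### D.2 From the spiked model to the mixture

It remains to prove the upper bound of Theorem 2(b) for bounded $\lambda$. By Proposition 2, it suffices to convert spiked samples into mixture samples using $n_1+n_2$ further labeled points, where $n_1=n_2=\lceil\eta\sqrt{md}\rceil$ and $\eta>0$ is fixed.

**Step 1: a reference direction.** Let $e$ be the direction of the estimate from the first $n_1$ points. Write $e=u\cos\alpha+v\sin\alpha$, where $v\perp u$ is a uniform unit vector independent of $\alpha$. Define
$$b^2=s^2+d/n_1,\qquad r=\cos\alpha_0=s/b,\qquad\sigma=\sin\alpha_0\ge0.$$
Then $b^2\asymp\sqrt{d/m}\to0$. The component of the estimate along $u$, and the norm of its orthogonal part, are within $O_P(n_1^{-1/2})$ of $br$ and $b\sigma$. Since $b^2\ge d/n_1$, we get $\alpha-\alpha_0=O_P(d^{-1/2})$.

**Step 2: an ideal conversion.** Put
$$\varkappa=1+s^2r^2,\qquad V=\frac{1+s^2}\varkappa,\qquad\omega^2=\frac{1+s^2-b^2\sigma^2}\varkappa,$$
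so that $r^2\omega^2+\sigma^2V=1$. For a spiked sample $X$, let $a=\langle X,e\rangle$. Define $t$, $J$ and $\beta$ by
$$\Phi\Big(\frac a{\sqrt\varkappa}\Big)=\frac12\Phi\Big(\frac{t-b}\omega\Big)+\frac12\Phi\Big(\frac{t+b}\omega\Big),\tag{8}$$
$$J=\frac V{\omega^2}\Big(t-b\tanh\frac{bt}{\omega^2}\Big)-t,\qquad\beta=-\frac{J+s^2a/\varkappa}b.$$
The ideal conversion is
$$X\mapsto X'=(t+\sigma^2J)\,e+P_eX+\beta P_e\theta.\tag{9}$$
It acts only in the plane of $(u,v)$. Let $q_\alpha$ be the density of $X'$ in the coordinates along $(u,v)$.

We claim that $q_{\alpha_0}$ satisfies the hypotheses of Lemma 3. At $\alpha=\alpha_0$ we have $a\sim\mathcal N(0,\varkappa)$, so by (8) we may write $t=bY+\omega Z$. The coordinate of $X$ along $\sigma u-rv$ is $s^2r\sigma a/\varkappa+\zeta$, where $\zeta\sim\mathcal N(0,V)$ is independent of $(Y,Z)$. The conversion turns this coordinate into $-r\sigma J+\zeta$. Rotating back,
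$$\langle X',u\rangle=rt+\sigma\zeta=sY+\Xi,\qquad\langle X',v\rangle=\sigma(t+J)-r\zeta=\frac{\sigma V}\omega\mathbb E[Z|t]-r\zeta,$$
where $\Xi=r\omega Z+\sigma\zeta\sim\mathcal N(0,1)$. So the first marginal is correct.

Next, $\mathbb E[Z|t]=\mathbb E[Z|t,\zeta]$, and $\langle X',u\rangle$ is a function of $(t,\zeta)$. Given $\langle X',u\rangle$, the second coordinate thus has the same conditional mean as $\sigma VZ/\omega-r\zeta$. This centered Gaussian variable is uncorrelated with $\Xi$, and hence independent of $(Y,\Xi)$. The claim follows.

**Step 3: accuracy of the ideal conversion.** We show that, for small $b$ and uniformly in both angles,
$$|q_\alpha(x)-p(x)|+|\partial_\alpha q_\alpha(x)|\le Cb^4\varphi(x)e^{\|x\|^2/10},\qquad q_\alpha(x)\ge c\varphi(x)e^{-\|x\|^2/10}.\tag{10}$$
Regard $b$ and the two angles as free parameters, with $s=b\cos\alpha_0$. The map (9) is smooth also at $b=0$, because $s\beta=-r(J+s^2a/\varkappa)$.

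First we bound derivatives. Equation (8) implies
$$|a/\sqrt\varkappa-t/\omega|\le|b|/\omega.\tag{11}$$
Hence the ratios $\varphi((t\pm b)/\omega)/\varphi(a/\sqrt\varkappa)$ lie between $e^{-C(1+|t|)}$ and $e^{C(1+|t|)}$. Implicit differentiation of (8) gives a lower bound of this form for $\partial a/\partial t$. It gives an upper bound of this form for each derivative of $a$ in $(t,b)$.

Also $\partial J/\partial t=O(b^2)$ uniformly, so $t\mapsto t+\sigma^2J$ is smoothly invertible. Thus (9) is a diffeomorphism of the plane, and its inverse moves a point $x$ by at most $C|b|(1+\|x\|)$. For small $|b|$, the change of variables formula now gives the lower bound in (10). It also bounds all $(b,\alpha)$-derivatives of $q_\alpha$ of order at most five by $C\varphi(x)e^{\|x\|^2/10}$. The same bound holds for the derivatives of $p$.

Next we expand at $b=0$ with $t$ fixed. The variables $bY$ and $bZ'$ share three moments, so the right side of (8) is $\Phi(t/\sqrt{\omega^2+b^2})+O(b^4)$. It follows that
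$$a=(1-s^2\sigma^2)t+O(b^4),\qquad J=-s^2t+O(b^4).$$
Hence $t+\sigma^2J=a+O(b^4)$ and $s\beta=O(b^4)$. The map (9) therefore agrees with the identity to third order in $b$, and by joint smoothness its Jacobian agrees with $1$ to the same order. The spiked density also agrees with $p$ to that order. So $q_\alpha-p$ and $\partial_\alpha q_\alpha$ vanish to third order at $b=0$, and Taylor's theorem gives (10).

By (10), $\chi^2(q_\alpha\|q_{\alpha_0})\le Cb^8(\alpha-\alpha_0)^2$ and $\chi^2(q_{\alpha_0}\|p)\le Cb^8$. Since $mb^8/d=O(b^4)\to0$, Step 1 allows us to replace $\alpha$ by $\alpha_0$ at cost $o(1)$. Lemma 3 then shows that the ideally converted dataset is within $o(1)$ of $(P_X^\theta)^m$.

**Step 4: implementing the conversion.** Only the last term of (9) involves $\theta$. From now on, $a$ and $\beta$ denote the vectors in $\mathbb R^m$ of their values on the samples. The estimate $|J+s^2t|\le Cb^4(1+|t|^3)$, together with (11), gives $|\beta_i|\le Cb^2(1+|a_i|^3)$. Thus $\|\beta\|^2=O_P(mb^4)$.

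Write the spiked data as $\mathbf X=g\theta^\top+\mathbf Z$ with $g\sim\mathcal N(0,I_m)$. If $\beta=0$ there is nothing to do. Otherwise put
$$f=\beta/\|\beta\|,\qquad\rho=\langle f,g\rangle,\qquad\hat\rho=\frac{sr}\varkappa\langle f,a\rangle,\qquad L=\|\beta\|+(1-\sqrt{1-b})\hat\rho.$$
Given $(e,g,a)$, the vector $R=P_e\mathbf X^\top f$ is $\mathcal N(\rho P_e\theta,P_e)$ and is independent of $(I-ff^\top)\mathbf XP_e$. The ideal conversion adds $\|\beta\|P_e\theta$ to $R$ and leaves $(I-ff^\top)\mathbf XP_e$ unchanged.

We instead replace $R$ by $\sqrt{1-b}\,R+R'$, where $R'\sim\mathcal N(LP_e\theta,bP_e)$ is conditionally independent of $\mathbf X$. The second labeled sample produces $R'$ whenever $L^2/b\le n_2$: multiply its estimate by $L$, add Gaussian noise, and project. This condition holds with probability tending to one, because
$$L^2/b=O_P(mb^3+bs^2m)=O_P(mb^3),\qquad n_2\asymp mb^2.$$

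The new vector has the correct conditional covariance, and its mean is off by at most $bs|\hat\rho-\rho|$. Given $(e,a)$, the vector $g$ is Gaussian with covariance at most $I$ and mean $a\,s\cos\alpha/(1+s^2\cos^2\alpha)$. Therefore
$$s|\hat\rho-\rho|\le s^2|\alpha-\alpha_0|\,\|a\|+O_P(1)=O_P(\sqrt\lambda+1)=O_P(1).$$
The conditional total variation error is thus $O_P(b)$, and the unconditional error is $o(1)$.

In total we have used $(1+\eta)n^*+2\eta\sqrt{md}+O(1)$ labeled points. Since $n^*\sim I(s)m+2\sqrt{md}$ and $\eta$ is arbitrary, Theorem 2 is proved. ∎

## Appendix E. Proof of Theorem 3

**(a)** Since $m\ge d/s^4$, we have $\sqrt{md}\le s^2m\le n_l$. Use Algorithm 1 to simulate the unlabeled data from $O_\varepsilon(n_l)$ fresh labeled points, and run $\mathcal A$.

**(b)** Let $M=C_1m$ for a large constant $C_1$. By (F1), PCA on $M$ points gives a unit vector $e$ with $|\langle e,u\rangle|\ge1/2$, except with probability $\varepsilon/2$. Condition on such an $e$. Put $\theta'=\operatorname{sign}\langle e,\theta\rangle\,\theta$ and $c=\langle e,\theta'\rangle\in[s/2,s]$.

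Take $M$ further points, written as $X_i=Y_i\theta'+Z_i$, and let $a_i=\langle e,X_i\rangle$. Let $\hat c^2$ be $M^{-1}\sum_ia_i^2-1$ clipped to $[s^2/4,s^2]$, with $\hat c>0$. Set
$$T=\hat ce+\frac1{M\hat c}\sum_ia_iP_eX_i.$$
We have $\mathbb E|\hat c-c|\le C/(s\sqrt M)$ and $\mathbb E|M^{-1}\sum_ia_iY_i-c|\le M^{-1/2}$.

Given all the pairs $(a_i,Y_i)$, the vector $T$ is Gaussian. By the two bounds above, its mean is at expected distance at most $C/(s\sqrt M)$ from $\theta'$. Its covariance $\|a\|^2(M\hat c)^{-2}P_e$ is known to the algorithm and has expected norm at most $C/(s^2M)$.

Since $n_l\le s^2M/C_1$, we can add Gaussian noise to make the covariance $I/n_l$, except with probability $C/C_1$. The result is within $C/\sqrt{C_1}\le\varepsilon/2$ of $\mathcal N(\theta',I/n_l)$ in total variation. By sufficiency, it yields $n_l$ labeled points from $P_{XY}^{\theta'}$ up to this error. Run $\mathcal A$ on them, together with $m$ fresh unlabeled points, to obtain the output indexed by $+$. Flip all labels and run it again to obtain the output indexed by $-$.

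**(c)** The assumptions imply $\lambda\to0$, $n_l=o(n^*)$, $\gamma(n_l)\to0$ and $n_ls^2\gg ms^4\to\infty$. The task is to return an admissible $A$ satisfying (3) with $\xi=1/6$, together with a unit vector $w$ such that $\langle w,u\rangle^2\ge\gamma(n_l)/4$.

An SSL algorithm takes $A$ from Lemma 2 and $w=\hat\theta/\|\hat\theta\|$, for which $\langle w,u\rangle^2=(1+o_P(1))\gamma(n_l)$. Both maps are rotation equivariant, so it succeeds with probability $1-o(1)$ for every $u$.

Now let $u$ be uniform. An SL algorithm with $Cn_l=o(n^*)$ samples solves (3) with probability $o(1)$, by Appendix B.

For a UL algorithm, (2) bounds the mutual information between $u$ and $Cm$ unlabeled points by $Cms^4$. By the standard bound on spherical caps, any two fixed candidates for $w$ succeed on a set of $u$ of measure at most $4e^{-n_ls^2/8}$. Fano's inequality bounds the probability that either output succeeds by
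$$\frac{Cms^4+\log2}{n_ls^2/8-\log4}\longrightarrow0.\qquad∎$$
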